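# On the Distance from Markov Models to Exact Exponential Families

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The exponential family (e-family) of Markov kernels originates with Nakagawa and Kanaya [15]. Nagaoka [14] built its information geometry, and Hayashi and Watanabe [9] its estimation theory. Because of a boundary term, the laws of $n$ consecutive symbols from such a family need not form an ordinary exponential family. Takeuchi and Nagaoka [19] showed that these families are nevertheless exactly the Markov models whose log-likelihood has exponential form up to a remainder of order $o(n)$. Their condition is imposed on all strings whose statistic stays away from the boundary, including strings that no member of the model is likely to emit.

We ask how far this characterization extends when the error is measured under the model itself. Consider a smooth, identifiable, $m$-dimensional model of chains on a fixed finite strongly connected graph, with nonsingular Fisher information, and restrict its parameter to a compact ball. Let $d_n$ be the worst-case divergence from its laws on $n$ symbols to the best *exact* exponential family of dimension $m$. That family and its parametrization may depend on $n$ in any way. We prove the following.

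- If the model lies in an $m$-dimensional e-family of kernels, then $d_n=O(n^{-2})$. Otherwise $\liminf nd_n\ge\frac14\max\gamma^2>0$, where $\gamma$ is the exponential curvature. The constant is exact when $m=1$. So the characterization holds with error $o(1/n)$ and fails with error $O(1/n)$.
- With error $o(1)$ it fails completely: *every* such model has $d_n=O(n^{-2/(m^2+m+2)})$.
- The rate $1/n$ is not always attainable. If the first Pontryagin form of the Fisher metric is not identically zero on the ball, then $d_n$ is at least of order $n^{-6/7}$. We give an i.i.d. example on eight letters.

The closest earlier work on approximation is that of Wald [20] and Le Cam [11], [12, Ch. 14]. Replacing the log-likelihood by a quadratic function with estimated coefficients gives a global approximation by an exponential family, in general of dimension $m(m+3)/2$. Dimension $m$ is classical on shrinking neighborhoods, and when some parametrization makes the Fisher information constant. For local approximations and enlargements see [2, 3, 17]. For the models above, our second result lowers the global dimension to $m$, which is the least possible. This holds although a generic metric in dimension $m\ge3$ is not Hessian in any smooth chart [1], and so is not the Fisher metric of an $m$-dimensional exponential family.

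The curvature $\gamma$ is due to Efron [7], and was studied for Markov models in [18].

## 2 Markov Models and Exponential Curvature

Let $(\mathcal X,\mathcal E)$ be a finite strongly connected directed graph, and let $\mathcal W$ be the set of Markov kernels that are positive exactly on $\mathcal E$. Let $\mathcal N\subset\mathbb R^{\mathcal E}$ consist of the functions $xy\mapsto K(y)-K(x)+c$. An $m$-dimensional e-family of kernels has the form

$$\log w_\theta(y|x)=C(xy)+\theta\cdot F(xy)+K_\theta(y)-K_\theta(x)-\psi(\theta),\qquad\theta\in\mathbb R^m,\tag{1}$$

with $F_1,\dots,F_m$ linearly independent modulo $\mathcal N$. By [14], the map $w\mapsto\log w$ is a diffeomorphism of $\mathcal W$ onto $\mathbb R^{\mathcal E}/\mathcal N$, under which e-families correspond to affine subspaces. In (1), $\psi$ and the differences $K_\theta(y)-K_\theta(x)$ are smooth, and $\nabla^2\psi$ is the Fisher information.

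A *regular model* is a $C^\infty$ injective immersion $u\mapsto w_u$ of an open subset of $\mathbb R^m$ into $\mathcal W$. Throughout, we fix such a model, a closed ball $L$ of positive radius in its domain, and an initial state $x_0$. We also fix a slightly larger concentric closed ball $L_+$ in the domain. The model is *exponential on $L$* if $\{w_u:u\in L\}$ lies in an $m$-dimensional e-family of kernels.

Let $\mathcal P_n$ be the set of paths $x=x_0x_1\dots x_n$, and let $p_u$ be the law of the chain on $\mathcal P_n$. Let $\tau$ be the empirical distribution of the $n$ edges of $x$. Write $\pi_u$ for the stationary law, and put

$$\mu_u(xy)=\pi_u(x)w_u(y|x),\quad f_u=\log w_u,\quad \ell(u)=\log p_u(x)=n\langle\tau,f_u\rangle,\quad R_u=\sqrt n\,|\tau-\mu_u|.$$

Constants in $O(\cdot)$ do not depend on $n$, on the path, or on parameters in $L_+$.

By the Poisson equation, each $g\in\mathbb R^{\mathcal E}$ has a decomposition

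$$g(xy)=g^\circ(xy)+\langle\mu_u,g\rangle+K(y)-K(x),\qquad\sum_yw_u(y|x)g^\circ(xy)=0,\tag{2}$$

where $g^\circ$ is unique, linear in $g$ and smooth in $u$. The form $(g,h)_u=\langle\mu_u,g^\circ h^\circ\rangle$ is an inner product on $\mathbb R^{\mathcal E}/\mathcal N$. Inserting (2) into $\langle\mu_v,g\rangle$ and differentiating at $v=u$ gives

$$\langle\partial_i\mu_u,g\rangle=(\partial_if_u,g)_u.\tag{3}$$

The Fisher information is $J_{ij}=(\partial_if,\partial_jf)_u$. Since $\langle\mu,\partial_jf\rangle=0$, (3) gives $J_{ij}=-\langle\mu,\partial_i\partial_jf\rangle$. Hence

$$\nabla^2\ell(v)/n=-J(u)+O(R_u/\sqrt n+|v-u|).\tag{4}$$

Define the connection $\Gamma$ and the second fundamental form $H$ by

$$\partial_i\partial_jf=\sum_k\Gamma_{ij}^k\partial_kf+H_{ij}-J_{ij},\qquad(H_{ij},\partial_kf)_u=0.$$

Then

$$\langle\mu,H_{ij}\rangle=\langle\partial_k\mu,H_{ij}\rangle=0.\tag{5}$$

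Let $N=m(m+1)/2$, and give symmetric matrices the Frobenius norm. In coordinates with $J(u)=I$, let $\gamma_1^2(u)\ge\dots\ge\gamma_N^2(u)$ be the eigenvalues of the quadratic form $M\mapsto\|\sum M_{ij}H_{ij}\|_u^2$ on symmetric matrices. They are continuous in $u$ and independent of the coordinates. The squared *exponential curvature* is $\gamma^2=\sum_j\gamma_j^2$.

**Lemma 1** The model is exponential on $L$ if and only if $\gamma=0$ on $L$.

*Proof:* Work modulo $\mathcal N$. The condition $\gamma=0$ says that the second derivatives of $f$ lie in the span of its first derivatives. Along each segment in $L$, the first derivatives then solve a linear differential equation, so their span is constant. Thus $f(L)$ lies in an affine subspace of dimension $m$. The converse is immediate. ∎

Put $Z_n(u)=\sqrt n\langle\tau,\nabla f_u\rangle$ and $A_n(u)=\sqrt n\langle\tau,H(u)\rangle$. Both are $O(R_u)$.

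**Lemma 2** For each fixed $t$, $E_ue^{tR_u}=O(1)$. If $u_n\to u$, then under $p_{u_n}$ the pair $(Z_n(u_n),A_n(u_n))$ converges in law, with all moments, to a pair $(Z,A)$ of independent centered Gaussian variables. The covariance of $Z$ is $J(u)$. If $J(u)=I$, the covariance operator of $A$ has eigenvalues $\gamma_j^2(u)$.

*Proof:* By (2), $n\langle\tau-\mu_u,g\rangle$ differs by $O(1)$ from the martingale $\sum_tg^\circ(x_{t-1}x_t)$, whose increments are bounded. Azuma's inequality gives the first claim. Consequently the normalized quadratic variation $\langle\tau,(g^\circ)^2\rangle$ tends in probability to $(g,g)_u$, and the martingale central limit theorem [8, Ch. 3] applies. Independence follows from $(H_{ij},\partial_kf)_u=0$. The first claim gives convergence of moments. ∎

## 3 Distance to Exact Exponential Families

An *exact exponential family of dimension at most $k$* on $\mathcal P_n$ is a set $\mathcal Q$ of distributions

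$$q_\theta(x)=\exp\big(n(\theta\cdot V(x)+C(x)-\psi(\theta))\big),\qquad\theta\in\mathbb R^k,\tag{6}$$

where $V$ and $C$ are arbitrary functions of the path and $\psi$ normalizes. This is the form used in [19], with the remainder removed. With $D$ the Kullback–Leibler divergence in nats, define

$$d_n^{(k)}=\inf_{\mathcal Q}\ \sup_{u\in L}\ \inf_{q\in\mathcal Q}D(p_u\|q).$$

Note that $D$ is not divided by $n$. Define $t_n^{(k)}$ in the same way with $\|p_u-q\|_1$ in place of $D$. We write $d_n=d_n^{(m)}$ and $t_n=t_n^{(m)}$. Pinsker's inequality gives $t_n^2\le2d_n$.

All our upper bounds come from one construction. Let $\hat u=\hat u(x)$ maximize $\ell$ over $L_+$.

**Lemma 3** For $u\in L$ we have $\sqrt n|\hat u-u|=O(R_u)$. Moreover, for fixed $c>0$ and $k\ge0$,

$$\sum_{x\in\mathcal P_n}(1+R_u)^k\,p_{\hat u}(x)\,e^{-cn|\hat u-u|^2}=O(1).$$

*Proof:* The model is an embedding on $L_+$. Pinsker's inequality therefore gives $\langle\mu_v,f_v-f_{v'}\rangle\ge c_1|v-v'|^2$ there, with $c_1>0$. For $v\in L_+$ it follows that

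$$0\le\ell(\hat u)-\ell(v)\le-c_1n|\hat u-v|^2+O(R_v\sqrt n|\hat u-v|).\tag{7}$$

Taking $v=u$ proves the first claim.

Choose a maximal $n^{-1/2}$-separated subset of $L_+$. For each path it contains a point $v$ with $|\hat u-v|\le n^{-1/2}$. Put $r_v=\sqrt n|u-v|$. Then $p_{\hat u}\le p_ve^{O(R_v)}$ by (7). Also $R_u\le R_v+O(r_v)$ and $n|\hat u-u|^2\ge r_v^2/2-1$. The sum is thus at most a constant times

$$\sum_v(1+r_v)^ke^{-cr_v^2/2}\,E_v\big[(1+R_v)^ke^{O(R_v)}\big].$$

This is bounded, by Lemma 2 and the separation of the points $v$. ∎

**Lemma 4** For each $n$, take a map $\theta:L_+\to\mathbb R^m$, a function $\psi$ differentiable near its image, and a function $b(x)=O(1)$. Put

$$B(u,v)=\psi(\theta(u))-\psi(\theta(v))-\nabla\psi(\theta(v))\cdot(\theta(u)-\theta(v)),$$

$$U_u=\ell(u)-\ell(\hat u)+nB(u,\hat u)-b.$$

Assume that $B(u,v)/|u-v|^2$ lies between two positive constants independent of $n$. Let $1/n\le\varepsilon_n\le1$, and assume $U_u=O(\varepsilon_n(1+R_u)^4)$ whenever $u\in L$ and $\hat u$ is interior to $L_+$. Then

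$$d_n\le\tfrac12\sup_{u\in L}E_uU_u^2+O(\varepsilon_n^3)=O(\varepsilon_n^2).$$

*Proof:* If $\hat u\in\partial L_+$, then $\sqrt n=O(R_u)$ by Lemma 3, so $U_u=O(n)=O(R_u^4/n)$. Hence the assumed bound holds on all paths.

The functions $p_ue^{-U_u}=p_{\hat u}e^{b-nB(u,\hat u)}$ are proportional to members $q$ of a single family (6), with $V=\nabla\psi(\theta(\hat u))$ and parameter $\theta(u)$. With $\varphi(t)=e^{-t}-1+t$, we have

$$D(p_u\|q)=E_uU_u+\log E_ue^{-U_u}\le E_u\varphi(U_u).$$

Now use $|\varphi(t)-t^2/2|\le|t|^3(1+e^{-t})$. Lemmas 2 and 3 give $E_u[(1+R_u)^{12}(1+e^{-U_u})]=O(1)$, and the claim follows. ∎

## 4 Gap between E-Families of Markov Kernels and Curved Models

Our main lower bound also allows the approximating family extra dimensions.

**Theorem 1** For every regular model, every ball $L$ as above, and $0\le r<N$,

$$\liminf_{n\to\infty}\ n\,d_n^{(m+r)}\ \ge\ \frac14\max_{u\in L}\sum_{j>r}\gamma_j^2(u).$$

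If $m=1$, or if $\Gamma$ vanishes on a neighborhood of $L$, then

$$\lim_{n\to\infty}n\,d_n=\frac14\max_{u\in L}\gamma^2(u).$$

In particular, if $\gamma_N>0$ somewhere in $L$, no dimension below $m(m+3)/2$ gives error $o(1/n)$.

**Theorem 2** For a regular model the following are equivalent.

1. The model is exponential on $L$.
2. $d_n=O(n^{-2})$.
3. $\liminf nd_n=0$.
4. $\liminf\sqrt n\,t_n=0$.

Suppose further that the graph is aperiodic and that the model is (1), with $u=\theta$. If all differences $K_\theta(y)-K_\theta(x)$ are affine in $\theta$ on $L$, then $d_n=0$ for all $n$. Otherwise $\liminf n^2d_n>0$.

The lower bounds in both theorems follow from the next lemma. We write $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$.

**Lemma 5** Take smooth coordinates near an interior point $u_0$ of $L$, and abbreviate $p_{u_0+h/\sqrt n}$ to $p_h$. Let $s_n\to\infty$. Suppose that under $p_0$, for each fixed $h$,

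$$\log\frac{p_h}{p_0}=h\cdot Z_n+c_n(h)+\frac1{s_n}\Big(\frac12h^TA_nh+o_P(1)\Big),\tag{8}$$

where $c_n(h)\to-|h|^2/2$ is nonrandom and $(Z_n,A_n)$ converges in law to $(Z,A)$. Suppose that $Z$ is standard normal and independent of the symmetric matrix $A$, and that $E|A|^2<\infty$. Let $v_1\ge\dots\ge v_N$ be the eigenvalues of the covariance operator $\mathcal C$ of $A$. Then

$$\liminf s_n^2\,d_n^{(m+r)}\ge\frac14\sum_{j>r}v_j.$$

If this sum is positive, then also $\liminf s_nt_n^{(m+r)}>0$.

*Proof:* Pass to a subsequence on which $s_n^2d_n^{(m+r)}\to\beta<\infty$. Choose one family (6) for each $n$, and members $q_h$ of it, with $\limsup s_n^2D(p_h\|q_h)\le\beta$ for each $h$. For the last claim, suppose instead that $s_n\|p_h-q_h\|_1\to0$ for each $h$, and put $\beta=0$. In both cases we show $4\beta\ge\sum_{j>r}v_j$.

*Step 1: limits of the errors.* Put $W_{n,h}=s_n\log(p_h/q_h)$. Since

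$$E_h|1-e^{-W_{n,h}/s_n}|=\|p_h-q_h\|_1=O(1/s_n),$$

the sequence $W_{n,h}$ is tight under $p_h$. For any event $G$ and any $t$,

$$p_0(G)\le e^tp_h(G)+p_0\big(\log(p_h/p_0)<-t\big).$$

So by (8) the sequence is tight under $p_0$ too. Along a diagonal subsequence, $Z_n$, $A_n$ and the $W_{n,h}$, $h\in\mathbb Q^m$, converge jointly in law under $p_0$ to $Z$, $A$ and variables $W_h$.

We have $D(p_h\|q_h)=E_0[(p_h/p_0)\varphi(W_{n,h}/s_n)]$ and $\varphi\ge0$. Fatou's lemma gives

$$E\big[e^{h\cdot Z-|h|^2/2}\,W_h^2\big]\le2\beta.\tag{9}$$

In the total variation case $W_h=0$ almost surely, so (9) holds there as well.

*Step 2: the dimension constraint.* The constants and the functions $\Lambda_h=\log(q_h/q_0)$ lie in the span of $1,V_1,\dots,V_{m+r}$. By (8), $\Lambda_{e_i}$ converges to $Z_i-1/2$. After subtraction of a nonrandom term, $s_n(\Lambda_h-\sum_ih_i\Lambda_{e_i})$ converges to

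$$Y_h=\tfrac12h^TAh-W_h+W_0+h\cdot X,\qquad X_i=W_{e_i}-W_0-\tfrac12A_{ii}.\tag{10}$$

All these limits are joint.

Any $m+r+2$ functions in the span satisfy a linear relation whose coefficient vector has length one. A limit point of these vectors gives an almost sure relation among the limits. Hence $1,Z_1,\dots,Z_m$ together with any $r+1$ of the $Y_h$ are linearly dependent. Since $1,Z_1,\dots,Z_m$ are linearly independent, the $Y_h$ span a space of dimension at most $r$ modulo affine functions of $Z$.

*Step 3: averaging over $h$.* Let $\nu$ be a probability measure with finite support in $\mathbb Q^m$. Write

$$e^{h\cdot z-|h|^2/2}\nu(dh)=\rho(z)\nu_z(dh),$$

where $\nu_z$ is a probability measure. Then $E\rho(Z)=1$.

Condition on $Z=z$. For almost every $z$, all the $W_h$ are square integrable by (9), and $A$ keeps its law. Regard $W$ as an element of $L^2(\nu_z)\otimes L^2(P(\cdot|z))$. Apply the orthogonal projection that removes affine functions of $h$ in the first factor and constants in the second. By (10) and Step 2, the image of $W$ differs from the image of $\frac12h^TAh$ by a tensor of rank at most $r$.

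The nonzero squared singular values of the latter image are the nonzero eigenvalues of $\mathcal C^{1/2}\mathcal G_z\mathcal C^{1/2}$. Here $\mathcal G_z$ is the quadratic form that assigns to a symmetric matrix $M$ the squared distance in $L^2(\nu_z)$ from $\frac12h^TMh$ to the affine functions. Let $\Sigma(z)$ be the sum of these eigenvalues, omitting the $r$ largest. By the Eckart–Young theorem [6], $\Sigma(z)$ is the squared distance from that image to the tensors of rank at most $r$. Integrating (9) against $\nu$ therefore yields

$$E[\rho(Z)\Sigma(Z)]\le2\beta.\tag{11}$$

Let $\nu$ converge weakly to the normal law with mean zero and covariance $\sigma^2I$. For each $z$, the number $\rho(z)$ and all moments of $\nu_z$ converge, because a polynomial times $e^{h\cdot z-|h|^2/2}$ is bounded and continuous. The limiting $\nu_z$ is normal with covariance $\kappa I$, where $\kappa=\sigma^2/(1+\sigma^2)$. Thus $\mathcal G_z$ converges to $M\mapsto\kappa^2|M|^2/2$. The limiting $\rho$ still has mean one. Fatou's lemma in (11) gives $\frac12\kappa^2\sum_{j>r}v_j\le2\beta$. Finally let $\sigma\to\infty$. ∎

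*Proof of Theorem 1:* Let $u_0$ be interior to $L$. A linear and a quadratic change of coordinates make $J(u_0)=I$ and $\Gamma(u_0)=0$. Taylor's formula gives

$$\log\frac{p_h}{p_0}=h\cdot Z_n(u_0)-\frac{|h|^2}2+\frac{h^TA_n(u_0)h}{2\sqrt n}+\frac{\langle\mu_{u_0},(h\cdot\nabla)^3f_{u_0}\rangle}{6\sqrt n}+O_P(1/n).$$

By Lemma 2, Lemma 5 applies with $s_n=\sqrt n$ and $v_j=\gamma_j^2(u_0)$. Continuity in $u_0$ gives the lower bound.

If $m=1$, a solution of $\theta''=\Gamma\theta'$ with $\theta'>0$ is a coordinate in which $\Gamma=0$. So for the upper bound we may assume $\Gamma=0$ near $L_+$. By (3), $\partial_kJ_{ij}=-\langle\mu,\partial_i\partial_j\partial_kf\rangle$ is then totally symmetric. Hence $J=\nabla^2\psi$ for some $\psi$, and

$$\nabla^2(\ell+n\psi)(v)=n\langle\tau,H(v)\rangle.$$

We apply Lemma 4 with $\theta(u)=u$ and $b=\frac12\operatorname{tr}\big(J(\hat u)^{-1}\langle\tau,H(\hat u)\rangle\big)$.

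Suppose that $\hat u$ is interior, so that $\nabla\ell(\hat u)=0$. Then $U_u+b$ is the remainder of the first-order Taylor expansion of $\ell+n\psi$ at $\hat u$. By (5), $\langle\mu_u,H(v)\rangle=O(|u-v|^2)$. For $v$ between $u$ and $\hat u$, Lemma 3 therefore gives

$$\langle\tau,H(v)\rangle=A_n(u)/\sqrt n+O(R_u^2/n).$$

By (4), $\sqrt n(\hat u-u)=J(u)^{-1}Z_n(u)+O(R_u^2/\sqrt n)$. Consequently, with everything evaluated at $u$,

$$\sqrt n\,U_u=\tfrac12\big(Z_n^TJ^{-1}A_nJ^{-1}Z_n-\operatorname{tr}J^{-1}A_n\big)+O\big((1+R_u)^4/\sqrt n\big).$$

The event $\hat u\in\partial L_+$ has probability smaller than any power of $n$, and $U_u=O(n)$ on it.

Let $u_n\to u$ in $L$. In coordinates with $J(u)=I$, Lemma 2 gives

$$nE_{u_n}U_{u_n}^2\to\tfrac14E(Z^TAZ-\operatorname{tr}A)^2=\tfrac12E|A|^2=\tfrac12\gamma^2(u).$$

Since $L$ is compact, Lemma 4 with $\varepsilon_n=n^{-1/2}$ yields $\limsup nd_n\le\frac14\max_L\gamma^2$. ∎

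*Proof of Theorem 2:* To prove that 1 implies 2, we may replace the model by the e-family (1) containing it, and $L$ by a large ball of natural parameters. Put $k_n(u)=K_u(x_n)-K_u(x_0)$. Then $\ell+n\psi-k_n$ is affine in $u$. Apply Lemma 4 with $\theta(u)=u$ and $b=0$. For interior $\hat u$, the function $U_u$ is the remainder of the first-order Taylor expansion of $k_n$ at $\hat u$. Thus $U_u=O(R_u^2/n)$, and $d_n=O(n^{-2})$.

Clearly 2 implies 3, and 3 implies 4. If $\gamma(u_0)>0$ at an interior point, the application of Lemma 5 in the preceding proof contradicts 4. So 4 implies 1, by Lemma 1.

For the last assertion, if all the differences are affine, then $\{p_u:u\in L\}$ already lies in a family (6). Otherwise choose an interior point $u_0$ at which $\nabla^2(K_u(y)-K_u(x_0))$ depends on $y$, and make $J(u_0)=I$ by a linear change. Then (8) holds with

$$s_n=n,\qquad Z_n=Z_n(u_0),\qquad A_n=\nabla^2k_n(u_0),$$

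$$c_n(h)=-n\big(\psi(u_0+h/\sqrt n)-\psi(u_0)\big)+\sqrt n\,h\cdot\nabla\psi(u_0).$$

Deleting the last $\lfloor n^{1/4}\rfloor$ edges changes $Z_n$ by $o(1)$. By aperiodicity, the law of $x_n$ given the remaining path tends uniformly to $\pi_{u_0}$. So $A_n$ is asymptotically independent of $Z_n$, and its limit is not constant. Lemma 5 with $r=0$ gives $\liminf n^2d_n>0$. ∎

## 5 Approximation of General Markov Models

Outside the cases of equality in Theorem 1, it is not evident that $d_n$ tends to zero at all. It always does, but sometimes more slowly than $1/n$. Let $\Omega$ be the matrix of curvature 2-forms of the Levi-Civita connection of $J$. Up to a constant factor, $\operatorname{tr}(\Omega\wedge\Omega)$ is the first Pontryagin form.

**Theorem 3** For every regular model and every ball $L$ as above,

$$d_n=O\big(n^{-2/(m^2+m+2)}\big),\qquad\text{while}\qquad\liminf_{n\to\infty}d_n^{(m-1)}>0.$$

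**Theorem 4** If the model is regular and $\operatorname{tr}(\Omega\wedge\Omega)$ is not identically zero on $L$, then $\liminf n^{6/7}d_n>0$.

*Example:* Let $E_1,\dots,E_8$ be an orthonormal basis of the traceless Hermitian $3\times3$ matrices. For a unit vector $z\in\mathbb C^3$, the numbers $\phi_y=z^*E_yz$ are the coordinates of $zz^*-I/3$, so their squares sum to $2/3$. Put

$$w_z(y|x)=\tfrac32(z^*E_yz)^2,\qquad y=1,\dots,8.$$

On a coordinate ball of $\mathbb{CP}^2$ where no $\phi_y$ vanishes, this is a regular i.i.d. model with $m=4$. Its Fisher metric $6\sum_yd\phi_y^2$ is the restriction of a $U(3)$-invariant metric on $\mathbb{CP}^2$. The Pontryagin form of that metric is invariant and integrates to $3$ [13], so it vanishes nowhere. Hence there are $c,c'>0$ such that, for all large $n$,

$$c\,n^{-6/7}\le d_n\le c'\,n^{-1/11}.$$

We do not determine the exact exponent, and we do not claim that either bound is optimal.

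For Theorem 3 we let the natural parameter oscillate rapidly as a function of $u$. The tool is the corrugation method of Nash [16] and Kuiper [10], with frequencies chosen as in [5]. We prove the version that we need. Primes on maps denote derivatives.

**Lemma 6** Let $J$ be a smooth Riemannian metric on $\mathbb R^m$, equal to $I$ outside a compact set. For all large $\lambda$ there are a diffeomorphism $\Phi$ of $\mathbb R^m$ and a smooth function $\psi$ such that, uniformly on $\mathbb R^m$,

$$|\Phi'|+|(\Phi')^{-1}|=O(1),\qquad|\Phi''|=O(\lambda^N),\qquad\nabla^2\psi=\Phi'^{\,T}J(\Phi)\Phi'+O(1/\lambda).$$

*Proof:* Let $\xi_1,\dots,\xi_N$ be the vectors $e_i+e_j$ with $i\le j$. The matrices $\xi_k\xi_k^T$ form a basis of the symmetric matrices. If $\psi_0(z)$ is a large multiple of $\sum_k(\xi_k\cdot z)^2$, then

$$\nabla^2\psi_0-J=\sum_kc_k(z)\,\xi_k\xi_k^T,$$

where each $c_k\ge1$ is smooth and constant outside a compact set.

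Starting from $G_0=J$, we construct diffeomorphisms $g_k$, functions $\psi_k$ and metrics $G_k=g_k'^{\,T}G_{k-1}(g_k)g_k'$. We maintain three properties: $G_k$ and $G_k^{-1}$ are bounded; for each $j$, the $j$th derivatives of $G_k$ are $O(\lambda^{jk})$; and

$$\nabla^2\psi_k-G_k=\sum_{l>k}c_l\,\xi_l\xi_l^T+O(1/\lambda).\tag{12}$$

At step $k$, write $G=G_{k-1}$, $\xi=\xi_k$, $c=c_k$ and $\omega=\lambda^k$. Define functions of $z$ by

$$s=\xi^TG^{-1}\xi,\qquad Y=G^{-1}\xi/s,\qquad\rho=\sqrt{cs/(2+cs)}.$$

The values of $\rho$ lie in a fixed compact subinterval of $(0,1)$. The Poisson kernel $P(z,t)=1+2\sum_{j\ge1}\rho^j\cos jt$ therefore lies between positive constants. In $t$, it has mean $1$ and mean square $1+2\rho^2/(1-\rho^2)=1+cs$. Hence there are unique functions $\alpha,\beta$, periodic in $t$ with mean zero, such that

$$\partial_t\alpha=P-1,\qquad\partial_t^2\beta=(P^2-1)/s-c.$$

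Put

$$g_k(z)=z+\omega^{-1}\alpha(z,\omega\xi\cdot z)Y(z),\qquad\psi_k(z)=\psi_{k-1}(z)+\omega^{-2}\beta(z,\omega\xi\cdot z).$$

Each derivative of $\alpha$, $\beta$ or $Y$ in $z$, at fixed $t$, costs a factor $O(\omega/\lambda)$. Thus

$$g_k'=I+(P-1)Y\xi^T+O(1/\lambda),\qquad G(g_k)=G+O(1/\lambda),$$

and the $j$th derivatives of $g_k'$ are $O(\omega^j)$. Since $\xi\cdot Y=1$, the leading matrix has determinant $P$. So $g_k'$ has a bounded inverse for large $\lambda$. The map $g_k$ is proper, being at bounded distance from the identity. It is therefore a covering of $\mathbb R^m$, and so a diffeomorphism. The first two properties of $G_k$ follow by the chain rule.

Using $GY=\xi/s$ and $Y^TGY=1/s$, we obtain

$$G_k=G+\frac{P^2-1}s\,\xi\xi^T+O(1/\lambda),\qquad\nabla^2\psi_k=\nabla^2\psi_{k-1}+\Big(\frac{P^2-1}s-c\Big)\xi\xi^T+O(1/\lambda).$$

This proves (12). Take $\Phi=g_1\circ\dots\circ g_N$ and $\psi=\psi_N$. ∎

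*Proof of the upper bound in Theorem 3:* Extend $J$ from $L_+$ to a metric as in Lemma 6. We apply Lemma 4 with $\theta=\Phi^{-1}$ and $b=0$. The map $\theta$ is uniformly bi-Lipschitz, and $\nabla^2\psi$ lies between fixed positive multiples of $I$. So the hypothesis on $B$ holds.

Put $z=\theta(v)$ and $\zeta=\theta(u)-z$. The metric $\Phi'^{\,T}J(\Phi)\Phi'$ has Lipschitz constant $O(\lambda^N)$. Also $\Phi'(z)\zeta$ and $u-v$ are both $O(|\zeta|)$, and they differ by $O(\lambda^N|\zeta|^2)$. Hence

$$B(u,v)=\tfrac12(u-v)^TJ(v)(u-v)+O\big(|u-v|^2/\lambda+\lambda^N|u-v|^3\big).$$

For interior $\hat u$, (4) and Lemma 3 give

$$\ell(u)-\ell(\hat u)=-\tfrac n2(u-\hat u)^TJ(\hat u)(u-\hat u)+O(R_u^3/\sqrt n).$$

Thus $U_u=O(R_u^2/\lambda+\lambda^NR_u^3/\sqrt n)$. Choose $\lambda=n^{1/(2N+2)}$ and $\varepsilon_n=1/\lambda$. Lemma 4 gives $d_n=O(n^{-1/(N+1)})$, which is the stated bound. ∎

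For the remaining lower bounds, we show that any good approximation, however irregular its parametrization, yields local coordinates in which $J$ is nearly a Hessian. From now on, repeated upper and lower indices are summed. Smoothing at scale $\delta$ means convolution with the $\delta$-dilate of a fixed even smooth probability density supported in the unit ball.

**Lemma 7** Let $L_-$ be a closed ball in the interior of $L$. There is $\varepsilon_0>0$ such that the following holds for all large $n$. If $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and $d_n<\varepsilon^2$, then there are smooth maps $a:L_-\to\mathbb R^m$ and $\Psi:L_-\to\mathbb R$, with $a'$ invertible, for which the coefficients defined by $\partial_i\partial_ja=T_{ij}^k\partial_ka$ satisfy

$$T=O(\varepsilon\sqrt n),\qquad g_{ij}:=\partial_i\partial_j\Psi-T_{ij}^k\partial_k\Psi=J_{ij}+O(\varepsilon).\tag{13}$$

The constants do not depend on $\varepsilon$. Moreover $d_n^{(m-1)}\ge\varepsilon_0^2$ for all large $n$.

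*Proof:* Put $\delta=n^{-1/2}$ and take $\varepsilon_0\le1$. By continuity and compactness, there are a family (6) and a Borel map $\theta(u)$ with finitely many values such that $D(p_u\|q_{\theta(u)})<\varepsilon^2$ on $L$. Let $W_u=\log(p_u/q_{\theta(u)})$. The negative part of $W_u$ has mean at most $\frac12\|p_u-q_{\theta(u)}\|_1$. Hence $E_u|W_u|\le3\varepsilon$.

Smooth $\theta$, $\psi\circ\theta$, $\ell$ and $W$ in $u$ at scale $\delta$, and call the results $a$, $\Psi$, $\bar\ell$ and $\bar W$. For every path,

$$a\cdot V+C-\Psi=(\bar\ell-\bar W)/n.\tag{14}$$

Fix $u\in L_-$ and put $e_0=0$. For $l=0,\dots,m$, consider the event

$$\mathcal A_l=\{R_u\le M,\ |Z_n(u)-e_l|<1/(10m)\}.$$

By Lemma 2 and compactness, we can fix $M$ so that $p_u(\mathcal A_l)$ is bounded below, uniformly in $u$ and in large $n$. On this event, $\ell(v)-\ell(u)=O(1)$ for $|v-u|\le\delta$. Therefore

$$E_u\Big[1_{\mathcal A_l}\,\delta^{-m}\int_{|v-u|\le\delta}|W_v|\,dv\Big]=O(\varepsilon).$$

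Choose a path $x^{(l)}\in\mathcal A_l$ on which this normalized integral is $O(\varepsilon)$. On that path, $\nabla\bar W(u)=O(\varepsilon/\delta)$ and $\nabla^2\bar W(u)=O(\varepsilon/\delta^2)$. By (4) and the evenness of the smoothing density,

$$\nabla\bar\ell(u)/n=\delta Z_n(u)+O(\delta^2),\qquad\nabla^2\bar\ell(u)/n=-J(u)+O(\delta).$$

Write $V^{(l)}$ and $Z^{(l)}$ for the values of $V$ and $Z_n(u)$ at $x^{(l)}$. Differentiating (14) gives

$$y^{(l)}:=a'^{\,T}V^{(l)}-\nabla\Psi=\delta\big(Z^{(l)}+O(\varepsilon)\big),\qquad\partial_i\partial_ja\cdot V^{(l)}-\partial_i\partial_j\Psi=-J_{ij}+O(\varepsilon).$$

For small $\varepsilon_0$, the matrix with columns $(y^{(l)}-y^{(0)})/\delta$, $1\le l\le m$, is within $1/2$ of $I$ in operator norm. So $a'$ is invertible, and the $m$ vectors $V^{(l)}-V^{(0)}$ are linearly independent. The latter is impossible if $V_m=0$, which proves the claim about $d_n^{(m-1)}$.

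The second relation now reads $T_{ij}^ky_k^{(l)}-g_{ij}=-J_{ij}+O(\varepsilon)$. Subtracting the case $l=0$ from the others gives $T=O(\varepsilon/\delta)$. Since $y^{(0)}=O(\delta)$, the case $l=0$ then gives $g=J+O(\varepsilon)$. ∎

This also finishes the proof of Theorem 3.

Amari and Armstrong [1] proved that the Pontryagin forms of a smooth Hessian metric vanish. Their theorem cannot be applied directly, because (13) gives no control of the derivatives of $g-J$. We use instead the transgression formula of Chern and Simons [4], together with a smoothing argument in the spirit of [5].

*Proof of Theorem 4:* Choose $L_-$, and a smooth $(m-4)$-form $\chi$ compactly supported in its interior, with $\int\chi\wedge\operatorname{tr}(\Omega\wedge\Omega)=1$. Let $\varepsilon=c_0n^{-3/7}$, and suppose that $d_n<\varepsilon^2$ for infinitely many $n$. Put

$$\lambda=\varepsilon\sqrt n,\qquad\sigma=\sqrt\varepsilon/\lambda,\qquad\eta=\lambda\sqrt\varepsilon=\varepsilon/\sigma=\lambda^2\sigma.$$

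For large such $n$, we have $\lambda\ge1$, both $\varepsilon$ and $\sigma$ are small, and Lemma 7 applies. The constants below do not depend on $c_0$. We work near the support of $\chi$, and write $[\,\cdot\,]$ for smoothing at scale $\sigma$.

Define a vector function $b$ by $\partial_j\Psi=b\cdot\partial_ja$. Then $g_{ij}=\partial_ib\cdot\partial_ja$, so

$$\partial_kg_{ij}-T_{kj}^lg_{il}=\partial_k\partial_ib\cdot\partial_ja$$

is symmetric in $i,k$. Smooth this expression and use (13). The errors in replacing $g$ by $J$ are $O(\varepsilon/\sigma+\lambda\varepsilon+\lambda\sigma)=O(\eta)$. Therefore

$$\partial_kJ_{ij}-[T_{kj}^l]J_{il}\quad\text{is symmetric in }i,k\text{ up to }O(\eta).\tag{15}$$

As matrices, $T_i=(a')^{-1}\partial_ia'=O(\lambda)$. Gronwall's inequality gives $a'(u)^{-1}a'(v)=I+O(\lambda\sigma)$ for $|v-u|\le\sigma$, and $\lambda\sigma=\sqrt\varepsilon$ is small. Hence $[a']=[a]'$ is invertible, and

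$$\tilde T_i:=[a']^{-1}\partial_i[a']=[a']^{-1}[a'T_i]=[T_i]+O(\lambda^2\sigma).$$

The connection $\tilde T$ is flat and torsion-free, since $[a]$ is locally an affine chart for it. It satisfies (15) in place of $[T]$.

The Levi-Civita connection of $J$ satisfies (15) with no error. Let $S$ be $\tilde T$ minus the Levi-Civita connection, regarded as a matrix-valued 1-form. Subtracting the two relations and using $S_{kj}^l=S_{jk}^l$, we see that each matrix $JS_j$ is symmetric up to $O(\eta)$. Thus

$$S=S^++O(\eta),\qquad S^+=O(\lambda),$$

where $S^+$ is self-adjoint with respect to $J$.

Flatness of $\tilde T$ says $\Omega+d^\nabla S+S\wedge S=0$, where $d^\nabla$ is the Levi-Civita exterior covariant derivative. Put

$$\zeta=\operatorname{tr}\big(\tfrac13S\wedge S\wedge S-S\wedge\Omega\big).$$

We have $d^\nabla\Omega=0$, and $\operatorname{tr}(S\wedge S\wedge S\wedge S)=0$ by cyclicity of the trace. Hence

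$$d\zeta=\operatorname{tr}\big(d^\nabla S\wedge(S\wedge S-\Omega)\big)=\operatorname{tr}(\Omega\wedge\Omega).$$

Both $\Omega$ and $S^+\wedge S^+$ are skew-adjoint, so the expression for $\zeta$ vanishes when $S$ is replaced by $S^+$. Since $\eta\le\lambda$, it follows that $\zeta=O(\lambda^2\eta)$. By Stokes' theorem,

$$1=\Big|\int d\chi\wedge\zeta\Big|=O(\lambda^3\sqrt\varepsilon)=O(\varepsilon^{7/2}n^{3/2})=O(c_0^{7/2}).$$

This is false for sufficiently small $c_0$. For such $c_0$ we have $d_n\ge c_0^2n^{-6/7}$ for all large $n$. ∎

## References

[1] S. Amari and J. Armstrong, "Curvature of Hessian manifolds," *Differential Geom. Appl.*, vol. 33, pp. 1–12, 2014.

[2] S. Amari and H. Nagaoka, *Methods of Information Geometry*, AMS and Oxford University Press, 2000.

[3] O. E. Barndorff-Nielsen and P. E. Jupp, "Approximating exponential models," *Ann. Inst. Statist. Math.*, vol. 41, pp. 247–267, 1989.

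[4] S.-S. Chern and J. Simons, "Characteristic forms and geometric invariants," *Ann. of Math.*, vol. 99, pp. 48–69, 1974.

[5] S. Conti, C. De Lellis and L. Székelyhidi Jr., "h-principle and rigidity for $C^{1,\alpha}$ isometric embeddings," in *Nonlinear Partial Differential Equations*, Abel Symposia 7, pp. 83–116, Springer, 2012.

[6] C. Eckart and G. Young, "The approximation of one matrix by another of lower rank," *Psychometrika*, vol. 1, pp. 211–218, 1936.

[7] B. Efron, "Defining the curvature of a statistical problem (with applications to second order efficiency)," *Ann. Statist.*, vol. 3, pp. 1189–1242, 1975.

[8] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[9] M. Hayashi and S. Watanabe, "Information geometry approach to parameter estimation in Markov chains," *Ann. Statist.*, vol. 44, pp. 1495–1535, 2016.

[10] N. H. Kuiper, "On $C^1$-isometric imbeddings I, II," *Indag. Math.*, vol. 17, pp. 545–556 and 683–689, 1955.

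[11] L. Le Cam, "Sur l'approximation de familles de mesures par des familles gaussiennes," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 21, pp. 225–287, 1985.

[12] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[13] J. Milnor and J. Stasheff, *Characteristic Classes*, Princeton University Press, 1974.

[14] H. Nagaoka, "The exponential family of Markov chains and its information geometry," *Proc. SITA2005*, 2005. arXiv:1701.06119.

[15] K. Nakagawa and F. Kanaya, "On the converse theorem in statistical hypothesis testing for Markov chains," *IEEE Trans. Inform. Theory*, vol. 39, pp. 629–633, 1993.

[16] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, pp. 383–396, 1954.

[17] J. Takeuchi and A. R. Barron, "Asymptotically minimax regret by Bayes mixtures," arXiv:2406.17929, 2024.

[18] J. Takeuchi and T. Kawabata, "Exponential curvature of Markov models," *Proc. IEEE ISIT*, pp. 2891–2895, 2007.

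[19] J. Takeuchi and H. Nagaoka, "On asymptotic exponential family of Markov sources and exponential family of Markov kernels," manuscript, 2017.

[20] A. Wald, "Tests of statistical hypotheses concerning several parameters when the number of observations is large," *Trans. Amer. Math. Soc.*, vol. 54, pp. 426–482, 1943.
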